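# Beyond the Large-batch Rate: Near-optimal Mini-batch Coresets for Non-convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch coreset methods inspect $r$ examples per iteration and take a gradient step on a weighted subset of $m\le r$ examples. The convergence theorem for CREST (Yang, Kang and Mirzasoleiman, 2023) assumes that these subsets remain nearly unbiased. It then gives the rate of SGD with batch size $r$, whose leading term for reaching a $\nu$-stationary point is $L\Delta\sigma^2/(r\nu^4)$. We show that for smooth per-example losses the bias assumption can be removed and the rate can be improved. Our method keeps a layered pool of examples in which older layers carry geometrically less weight, and turns this pool into a balanced sequence of mini-batches. The leading term drops to $L\Delta\sigma/(r\nu^3)$. The restriction to $m$ examples adds one explicit term, determined by the spectrum of the gradient covariance. The bound uses only second moments of the gradients and does not involve the dataset size or the ambient dimension. We also prove lower bounds for all selection rules. They match up to logarithmic factors for every power-law spectrum and for flat spectra of rank at least $8m$.

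## 1. Introduction

Training on a small weighted subset of the data is an appealing way to reduce the cost of learning. For non-convex losses, CREST (Yang et al., 2023) extracts mini-batch coresets of size $m$ from random subsets of size $r$. Its main theorem bounds the number of iterations needed to visit a $\nu$-stationary point by

$$
\tilde O\left(\frac{L\Delta}{\nu^2}\Big(1+\frac{\sigma^2}{r\nu^2}\Big)\right). \tag{1}
$$

Here $L$ is the smoothness constant, $\Delta$ is the initial optimality gap, and $\sigma^2$ is the gradient variance.

This guarantee leaves three questions open. First, it assumes that the coreset error is a small fraction of the full gradient norm, and that a reselection threshold is small relative to the future trajectory. Neither condition is shown to hold. Second, (1) is the rate of SGD on the whole random subset, and it is unclear whether coresets can be faster. Third, (1) does not depend on $m$, so it does not say how small a coreset can be.

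We address these questions when each example has a smooth loss, through the following contributions.

**A pool that stays valid as the model moves.** We construct a pool whose weighted averages approximate the full gradient, even at points chosen using the pool. Its large layers receive small weights, so they rarely need to be redrawn.

**A faster rate with no bias assumption.** With this pool, weighted mini-batch steps visit a $\nu$-stationary point in

$$
\tilde O\left(\frac{\sigma^2}{r\nu^2}+\frac{L\Delta}{\nu^2}\Big(1+\frac{\sigma}{r\nu}+\frac1m\sum_{j>\tilde\Omega(m)}\min\Big\{\frac{\lambda_j}{\nu^2},\frac{\sqrt{\lambda_j}}{\nu}\Big\}\Big)\right)
$$

iterations, where $(\lambda_j)$ bounds the spectrum of the gradient covariance. This is $\tilde O(\nu^{-3})$ whenever $\sum_j\sqrt{\lambda_j}<\infty$, and in particular in every fixed dimension. It holds even for $m=r=1$.

**Lower bounds for all selection rules.** A spectral term of the same form is necessary for every spectrum, even for a method that knows the whole dataset. The term $\sigma/(r\nu)$ is also necessary, unless almost all of the variance lies in logarithmically many directions.

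## 2. Related Work

One line of work selects examples by matching gradients (Mirzasoleiman et al., 2020; Yang et al., 2023). Nguyen et al. (2025) prove variance reduction for mini-batch coresets under a clustering hypothesis. The non-convex bounds of Vafaee and Khan (2026) and Tang et al. (2026) retain the selection error as an additive term, as in the general theory of biased SGD (Ajalloeian and Stich, 2020). Determinantal sampling (Bardenet et al., 2021; Tran et al., 2026) lowers the variance of a mini-batch when the gradient is a regular function of the data. Cosentino et al. (2020) match the gradient exactly, using subsets whose size grows with the dimension.

Another line of work changes the update direction. SARAH (Nguyen et al., 2017), SPIDER (Fang et al., 2018) and SNVRG (Zhou et al., 2018) use differences of gradients, and the last two need $\tilde O(\nu^{-3})$ gradient evaluations. In the standard oracle model this order is optimal under mean-squared smoothness, while $\nu^{-4}$ is optimal if only the average loss is smooth (Arjevani et al., 2023). These directions are not gradients of weighted mini-batches. We use the SPIDER estimator only as a target for selection. Our nested refresh schedule resembles that of SNVRG.

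The closest guarantees for plain SGD steps come from example ordering. On $n$ examples, GraB (Lu et al., 2022) bounds the squared gradient norm after $N$ steps by $\tilde O(N^{-2/3}+n/N)$. It assumes uniformly bounded gradient errors, and its smoothness constant can be $\sqrt d$ times the Euclidean one. Carrell et al. (2025) improve the dimension dependence for approximately low-rank gradients. Cha et al. (2023) give lower bounds for arbitrary permutations on strongly convex and Polyak–Łojasiewicz objectives. Our upper bound has no dependence on $n$, needs no uniform bound on the errors, and quantifies the roles of both $m$ and $r$. In exchange, our method uses weights and a more expensive selection step.

Our proofs borrow several tools. Lemma A.3 is a second-moment version of sub-isotropic rounding (Bansal and Garg, 2017; Bansal, 2019), which is related to the cube method (Deville and Tillé, 2004). Recursive halving is standard in herding and thinning (Harvey and Samadi, 2014; Dwivedi and Mackey, 2024). Hayakawa et al. (2023) relate random convex hulls to directional quantiles. The Gaussian smoothing in Lemma A.2 is the PAC-Bayesian technique of Audibert and Catoni (2011) and Oliveira (2016). Our second hard instance uses weakly biased signs (Agarwal et al., 2012) and the soft projection of Carmon et al. (2020). We claim no priority for these tools, or for the exponent in the $\nu^{-3}$ oracle bound.

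## 3. Problem Formulation and Background

We minimize $\mathcal L(w)=\mathbb E_{i\sim\mathcal D}[\mathcal L_i(w)]$ over a finite-dimensional Euclidean space. A finite training set corresponds to a uniform $\mathcal D$. A point $w$ is *$\nu$-stationary* if $\|\nabla\mathcal L(w)\|\le\nu$.

Let $\Sigma(w)$ be the covariance of $\nabla\mathcal L_i(w)$. For a positive semidefinite matrix $A$, let $\mathrm{tail}_k(A)$ be the sum of all its eigenvalues except the $k$ largest. Fix a *profile* $\lambda_1\ge\lambda_2\ge\dots\ge0$ with $\sum_j\lambda_j=\sigma^2<\infty$. We make two assumptions.

**(A1)** Every $\nabla\mathcal L_i$ is $L$-Lipschitz, and $\mathcal L(w_0)-\inf\mathcal L\le\Delta$.

**(A2)** For all $w$ and all $k\ge0$, $\mathrm{tail}_k(\Sigma(w))\le\sum_{j>k}\lambda_j$.

The eigenvectors of $\Sigma(w)$ may vary with $w$. Every problem in $\mathbb R^d$ with variance at most $\sigma^2$ satisfies (A2) with the flat profile $\lambda_1=\dots=\lambda_d=\sigma^2/d$.

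**Coreset methods.** Let $1\le m\le r$. In each iteration, a *coreset method* may evaluate $r$ per-example gradients for selection. It may use new draws from $\mathcal D$ or earlier ones, at any points. It then updates

$$
w_{t+1}=w_t-\eta_t\sum_{i\in S_t}\gamma_{t,i}\nabla\mathcal L_i(w_t),\qquad |S_t|\le m,\quad 0\le\eta_t\le 2/L, \tag{2}
$$

with nonnegative weights $\gamma_{t,i}$ that sum to one. All choices may be randomized and may depend on the past.

**Notation.** Put $\psi(s)=\min\{s,\sqrt s\}$ and

$$
\mathcal B(z)=\sum_{j>z}\psi(\lambda_j/\nu^2),\qquad \Lambda=\log_2(2+\sigma^2/\nu^2).
$$

The letters $c$ and $C$ denote positive absolute constants that may change between lines. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\Lambda$ in our bounds. For a nonnegative vector $x$, its mass is $|x|=\sum_i x_i$.

## 4. Coresets for Faster Non-convex Training

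We first describe the obstacles to improving (1), and then build the method. Throughout, $\epsilon=c\nu$ for a small absolute constant $c$. Training proceeds in rounds, and each round moves the parameters by at most $\epsilon/L$.

**Challenges.**

**(C1)** A new sample much smaller than $\sigma^2/\nu^2$ may contain no useful coreset. For example, the gradient may equal $\sigma^2/\nu$ with probability $\nu^2/\sigma^2$ and vanish otherwise. Reusing a large sample is also delicate, because later iterates depend on it.

**(C2)** Even good weights must be applied $m$ examples at a time. The intermediate iterates can leave the region in which those weights are accurate.

**(C3)** Choosing the weights requires an estimate of the full gradient. Computing it anew in every round would restore the cost in (1).

### 4.1 Representing the Gradient with a Layered Pool

To address (C1), we use $h=\lceil\log_2(2+\sigma^2/\epsilon^2)\rceil$ layers. For $k=1,\dots,h$, set

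$$
\pi_k=2^{-k},\quad \epsilon_k=\epsilon\max\{1,2^{k/2}/h\},\quad D_k=1+\sum_j\log\Big(1+\frac{\lambda_j}{\epsilon_k^2}\Big),\quad R_k=\Big\lceil\frac{40D_k}{\pi_k}\Big\rceil .
$$

Layer $V_k$ consists of $R_k$ independent examples, drawn after a point $w^{(k)}$ has been fixed. We store their gradients $\tilde g_i=\nabla\mathcal L_i(w^{(k)})$. With $\omega=1-2^{-h}$, the admissible weights are the probability vectors

$$
\mathcal X=\Big\{x\ge0:\ \sum_{i\in V_k}x_i=\frac{\pi_k}{\omega}\ \text{ and }\ x_i\le\frac{2}{\omega R_k}\ \text{ for all }k\text{ and }i\in V_k\Big\}.
$$

**Lemma 4.1.** *There is a random variable $W\ge0$ with $\mathbb EW\le28\epsilon$ such that, simultaneously for all $w$,*

$$
\min_{x\in\mathcal X}\Big\|\sum_i x_i\tilde g_i-\nabla\mathcal L(w)\Big\|\le2\Big(\epsilon+W+L\sum_{k=1}^h\pi_k\|w-w^{(k)}\|\Big).
$$

In each direction, the mean gradient is the integral of a quantile function. Layer $k$ accounts for the quantiles between $1-2\pi_k$ and $1-\pi_k$. Its size grows at most like $2^k$, but its distance from $w$ is discounted by $2^{-k}$. It can therefore be kept for about $2^k/h$ rounds. Since the bound holds for all $w$ at once, the dependence of later iterates on the pool causes no difficulty.

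### 4.2 Turning Weights into Mini-batch Coresets

To address (C2), we round the weights and split them recursively into halves. Each split balances the leading principal components exactly. Components with larger variance are balanced at more levels of the recursion.

Consider a probability vector $x$, vectors $\tilde g_i$, and scalars $\tau_i$. Let $\bar g=\sum_ix_i\tilde g_i$ and $\Gamma(y)=\sum_iy_i(\tilde g_i-\bar g)$. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of the $x$-weighted covariance of the $\tilde g_i$, and put

$$
\hat{\mathcal B}=\sum_{j>m/16}\psi(\hat\lambda_j/\epsilon^2).
$$

**Lemma 4.2.** *For some $K\le C(1+\hat{\mathcal B}/m)$, one can draw nonnegative vectors $x^0,\dots,x^{K-1}$, each with at most $m$ nonzero entries, whose partial sums $X_s=\sum_{u<s}x^u$ satisfy*

$$
|X_K|=1,\qquad \sum_i(X_K)_i\tau_i=\sum_ix_i\tau_i,\qquad \mathbb EZ\le3\epsilon,
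$$

*where $Z=\|\Gamma(X_K)\|+\sum_{s<K}|x^s|\,\|\Gamma(X_s)\|$.*

The quantity $Z$ measures how far the planned trajectory strays from a straight step along $\bar g$. It is computed from stored gradients.

### 4.3 Tracking the Gradient and Convergence

To address (C3), we track the full gradient with the SPIDER estimator. Algorithm 1 combines the three parts.

---

**Algorithm 1: Layered coreset SGD**

Set $w^0=w_0$, $T=\lceil L\Delta/\epsilon^2\rceil$, $b=\lceil1+\sigma/\epsilon\rceil$ and $T_k=\lceil2^k/h\rceil$. For $l=0,\dots,T-1$:

1. For every $k$ such that $T_k$ divides $l$, set $w^{(k)}=w^l$ and redraw $V_k$.
2. If $b$ divides $l$, let $v^l$ be the mean gradient at $w^l$ of $b^2$ new examples. Otherwise, let $v^l$ be $v^{l-1}$ plus the mean of $\nabla\mathcal L_i(w^l)-\nabla\mathcal L_i(w^{l-1})$ over $b$ new examples.
3. Choose $x\in\mathcal X$ minimizing $\|\sum_ix_i\tilde g_i-v^l\|$.
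4. Apply Lemma 4.2 with $\tau_i=L\|w^l-w^{(k)}\|$ for $i\in V_k$. Set $\theta=\epsilon\big/\big(4L(\|\bar g\|+Z+\epsilon)\big)$.
5. Starting at $w^l$, update $w\leftarrow w-\theta\sum_ix^s_i\nabla\mathcal L_i(w)$ for $s=0,\dots,K-1$. Call the result $w^{l+1}$.

---

Each update has the form (2), with step size $\theta|x^s|\le1/(4L)$. The gradient evaluations in steps 1 and 2 are charged as extra iterations with step size zero, at $r$ evaluations per iteration.

**Theorem 4.3.** *Assume (A1) and (A2), and let $1\le m\le r$. With probability at least $3/4$, Algorithm 1 visits a $\nu$-stationary point within $O(L\Delta/\nu^2)$ selection rounds and*

$$
O\left(\frac{\Lambda^3\sigma^2}{r\nu^2}+\frac{L\Delta}{\nu^2}\Big(\frac{\sigma}{r\nu}+\Lambda^2\Big(1+\frac{\mathcal B(cm/\Lambda)}{m}\Big)\Big)\right) \tag{3}
$$

*iterations.*

Making $\lceil\log_4(1/\delta)\rceil$ independent runs of this length raises the success probability to $1-\delta$. The next theorem limits what any other selection rule can achieve.

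**Theorem 4.4.** *Fix a profile and $1\le m\le r$. Suppose $L\Delta\ge C\nu(\nu+\sigma)$, and put $\sigma_\star^2=\sum_{j>\lceil512\Lambda\rceil}\lambda_j$. For every coreset method there is a problem satisfying (A1) and (A2) on which, with probability at least $1/2$, the method needs*

$$
\Omega\left(\frac{L\Delta}{\nu^2}\Big(1+\frac{\sigma_\star}{r\nu}+\frac{\mathcal B(4m)}{m}\Big)\right) \tag{4}
$$

*iterations to visit a $\nu$-stationary point. The first and third terms hold on a single problem for every sequence of updates of the form (2).*

All proofs are in Appendix A. In the regime of Theorem 4.4, the first term of (3) is absorbed by the second up to logarithms. Two costs remain.

**The cost of information.** The term $\sigma/(r\nu)$ pays for learning the gradient. It is smaller than the corresponding term of (1) by a factor of $\sigma/\nu$.

**The cost of small mini-batches.** The term $\mathcal B/m$ pays for following the gradient with $m$ examples at a time. By (4), increasing $r$ cannot remove it. In particular, no coreset method attains (1) on every problem with variance $\sigma^2$.

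## 5. Comparing the Rates

Let $s=\sigma/\nu\ge1$, and assume the regime of Theorem 4.4. Substituting each profile below into (3) and (4) gives optimal complexity $\tilde\Theta\big(\frac{L\Delta}{\nu^2}(1+\mathcal R)\big)$. Constants and logarithmic powers may depend on $\alpha$.

| Profile | Optimal $\mathcal R$ |
|---|---|
| Flat of rank $d$, with $C\Lambda\le d\le cm/\Lambda$ | $s/r$ |
| Flat of rank $d\ge8m$ | $\min\{s^2,s\sqrt d\}/m$ |
| $\lambda_j\propto j^{-\alpha}$, with $1<\alpha\le2$ | $s^{2/\alpha}/m$ |
| $\lambda_j\propto j^{-\alpha}$, with $\alpha>2$ | $s/\min\{r,m^{\alpha/2}\}$ |

For comparison, the standard bound for random mini-batches has $\mathcal R=s^2/m$, and the conditional bound (1) has $\mathcal R=s^2/r$. In the last row, coresets of size about $r^{2/\alpha}$ already match SPIDER with $r$ gradient evaluations per iteration.

**Limitations.** Assumption (A1) is stronger than smoothness of the average loss, which is what Yang et al. assume alongside their bias and threshold conditions. Our selection rule differs from theirs. It needs the profile, stores $\tilde O(1+\sigma^2/\nu^2)$ full gradients, and solves convex programs whose arithmetic cost is not counted. We therefore make no claim about wall-clock time. The lower bounds concern update (2), so they do not cover momentum or preconditioning. For profiles with an abrupt drop, the different tail indices in (3) and (4) can leave more than a logarithmic gap.

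## 6. Conclusion

For smooth per-example losses, mini-batch coreset training converges without any assumption on the selection bias. It can also be polynomially faster than the large-batch rate, with order $\nu^{-3}$ in place of $\nu^{-4}$. The remaining cost of small mini-batches is determined by the gradient spectrum, and no selection rule avoids it.

## A. Appendix

### A.1 Spectral Sums

**Lemma A.1.** *Let $f(s)$ be $\psi(s/a)$ or $\log(1+s/a)$, with $a>0$. For $A\succeq0$ with ordered eigenvalues $\lambda_j(A)$, put $\Psi_q(A)=\sum_{j>q}f(\lambda_j(A))$. Then $\Psi_q$ is monotone and concave in $A$, and*

$$
\Psi_{q+q'}(A+A')\le\Psi_q(A)+\Psi_{q'}(A').
$$

*Under (A2), $\Psi_q(\Sigma(w))\le\sum_{j>q}f(\lambda_j)$.*

*Proof.* Since $f(0)=0$ and $f'$ decreases to zero, $f(s)=\int\min\{s,t\}\,d\mu(t)$ for a nonnegative measure $\mu$. Hence

$$
\Psi_q(A)=\int\min_{k\ge q}\big\{(k-q)t+\mathrm{tail}_k(A)\big\}\,d\mu(t).
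$$

This gives the last claim. Also, $\mathrm{tail}_k(A)$ is the minimum of $\mathrm{tr}((I-\Pi)A)$ over orthogonal projections $\Pi$ of rank at most $k$. It is therefore monotone and concave. Projecting onto the sum of two subspaces gives $\mathrm{tail}_{k+k'}(A+A')\le\mathrm{tail}_k(A)+\mathrm{tail}_{k'}(A')$. These properties pass through the minimum and the integral. ∎

We also use the following consequence of the subadditivity of $\psi$. For $s_j\ge0$,

$$
\Big(\sum_js_j\Big)^{1/2}\le1+\sum_j\psi(s_j). \tag{5}
$$

### A.2 Proof of Lemma 4.1

We begin with one layer. Let $g$ be a random vector with covariance $\Sigma$, and let $g_1,\dots,g_R$ be independent copies. Write $Q_u$ for the quantile function of $\langle u,g\rangle$. For $0<\pi\le1/2$, define

$$
H(u)=\int_{1-2\pi}^{1-\pi}Q_u(t)\,dt,\qquad \hat H(u)=\max\Big\{\sum_ix_i\langle u,g_i\rangle:\ 0\le x_i\le\frac2R,\ |x|=\pi\Big\}.
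$$

**Lemma A.2.** *If $a>0$, $D\ge1+\log\det(I+\Sigma/a^2)$ and $R\ge40D/\pi$, then*

$$
\mathbb E\sup_{\|u\|\le1}\big(H(u)-\hat H(u)\big)\le7a\sqrt\pi .
$$

*Proof.* The difference $F=H-\hat H$ is unchanged by translating $g$, so assume $\mathbb Eg=0$. Put $\hat\Sigma=R^{-1}\sum_ig_ig_i^\top$ and $M=\Sigma+2\hat\Sigma$. Then $\mathbb EM=3\Sigma$.

*Continuity.* The quantile coupling minimizes mean squared distance, so $\int_0^1(Q_{u+\zeta}-Q_u)^2\le\zeta^\top\Sigma\zeta$. Applying Cauchy–Schwarz to $H$ and to $\hat H$ gives

$$
|F(u+\zeta)-F(u)|\le\sqrt{\pi\zeta^\top\Sigma\zeta}+\sqrt{2\pi\zeta^\top\hat\Sigma\zeta}\le\sqrt{2\pi\,\zeta^\top M\zeta}. \tag{6}
$$

*One direction.* Fix $u$. Each sample satisfies $\langle u,g_i\rangle\ge Q_u(1-\pi)$ with probability at least $\pi$. By Chernoff's bound, at least $\pi R/2$ samples do so, except with probability $e^{-\pi R/8}\le e^{-5D}$. Placing all the mass on them gives $\hat H(u)\ge\pi Q_u(1-\pi)\ge H(u)$. Thus $\Pr(F(u)>0)\le e^{-5D}$.

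*All directions.* Let $\mathcal U=\{u:F(u)>0\}$ and $\mathsf P=\mathcal N(0,I/D)$. By Fubini's theorem and Markov's inequality, the event $\mathcal E=\{\mathsf P(\mathcal U)\le e^{-4D}\}$ has probability at least $1-e^{-D}$.

Put $S=D^{-1}(I+\Sigma/a^2)^{-1}$. For $\|u\|\le1$, the measure $\mathsf P_u=\mathcal N(u,S)$ satisfies

$$
\mathrm{KL}(\mathsf P_u\|\mathsf P)\le\tfrac12\big(D\|u\|^2+\log\det(I+\Sigma/a^2)\big)\le D.
$$

The data-processing inequality gives $\mathsf P_u(\mathcal U)\log(1/\mathsf P(\mathcal U))\le D+\log2$. Hence $\mathsf P_u(\mathcal U)\le1/2$ on $\mathcal E$.

For $\zeta\sim\mathcal N(0,S)$, the inequality $\zeta^\top M\zeta\le3\,\mathrm{tr}(SM)$ holds with probability at least $2/3$. On $\mathcal E$, some $\zeta$ therefore satisfies both this inequality and $F(u+\zeta)\le0$. By (6),

$$
\sup_{\|u\|\le1}F(u)\le\sqrt{6\pi\,\mathrm{tr}(SM)}\qquad\text{on }\mathcal E.
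$$

Since $s/(1+s)\le\log(1+s)$, we have $\mathrm{tr}(S\Sigma)\le a^2$. The event $\mathcal E$ thus contributes at most $a\sqrt{18\pi}$ to the expectation.

Outside $\mathcal E$, use $F(0)=0$ and (6) to bound the supremum by $\sqrt{2\pi\,\mathrm{tr}M}$. By Cauchy–Schwarz, this contributes at most $\sqrt{6\pi e^{-D}\mathrm{tr}\,\Sigma}$. That is at most $a\sqrt{6\pi}$, because $\mathrm{tr}\,\Sigma/a^2\le\det(I+\Sigma/a^2)\le e^D$. Finally, $\sqrt{18}+\sqrt6<7$. ∎

**Combining the layers.** Apply Lemma A.2 to layer $k$, conditionally on the history before it was drawn, with $a=\epsilon_k$ and $\pi=\pi_k$. Lemma A.1 shows that $D_k$ is admissible. Write $H_k,\hat H_k$ for the two functions and $W_k\ge0$ for the supremum. Then $W=\sum_kW_k$ satisfies

$$
\mathbb EW\le7\epsilon\sum_{k=1}^h(2^{-k/2}+1/h)\le28\epsilon .
$$

Fix any $w$ and any $\|u\|\le1$. Let $Q^w_u$ be the quantile function of $\langle u,\nabla\mathcal L_i(w)\rangle$. By (A1), it differs from $Q_u^{w^{(k)}}$ by at most $L\|w-w^{(k)}\|$ everywhere. The intervals $[1-2\pi_k,1-\pi_k]$ tile $[0,\omega]$, so

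$$
\sum_k\hat H_k(u)\ge\int_0^\omega Q^w_u(t)\,dt-W-L\sum_k\pi_k\|w-w^{(k)}\|.
$$

The function $Q_u^w-\langle u,\nabla\mathcal L(w)\rangle$ has integral zero and $L^2$ norm at most $\sigma$. Its integral over $[\omega,1]$ is at most $2^{-h/2}\sigma\le\epsilon$. Therefore

$$
\int_0^\omega Q_u^w(t)\,dt\ge\omega\langle u,\nabla\mathcal L(w)\rangle-\epsilon .
$$

The compact convex set $\{\sum_ix_i\tilde g_i:x\in\mathcal X\}$ has support function $\omega^{-1}\sum_k\hat H_k$. Its distance from $\nabla\mathcal L(w)$ equals

$$
\max_{\|u\|\le1}\Big\{\langle u,\nabla\mathcal L(w)\rangle-\omega^{-1}\sum_k\hat H_k(u)\Big\}.
$$

The two preceding bounds and $\omega\ge1/2$ prove the lemma. ∎

### A.3 Proof of Lemma 4.2

We include a proof of the form of sub-isotropic rounding that we need.

**Lemma A.3.** *Let $x$ lie in a box $\prod_i[0,a_i]$, and let $A$ have $k\ge1$ rows. There is a random point $y$ in the box with*

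$$
\mathbb Ey=x,\qquad Ay=Ax,\qquad \mathrm{Cov}(y)\preceq2\,\mathrm{diag}\big(x_i(a_i-x_i)\big),
$$

*such that at most $2k-1$ coordinates satisfy $0<y_i<a_i$.*

*Proof.* Start at $y=x$, and call a coordinate free if $0<y_i<a_i$. Suppose there are $n\ge2k$ free coordinates. Restrict to them, and let $\mathcal K$ be the kernel of the restricted matrix $A$. Its dimension is at least $n/2$.

We claim that some $U\succeq0$ of trace one has range in $\mathcal K$ and satisfies $U\preceq2\,\mathrm{diag}(U)$. Let $M\succ0$ have diagonal part $M_0$. The matrix $M_0^{-1/2}MM_0^{-1/2}$ has trace $n$, so its compression to $M_0^{1/2}\mathcal K$ has an eigenvalue at most $2$. Hence some unit vector $u\in\mathcal K$ satisfies

$$
\langle M,\,2\,\mathrm{diag}(uu^\top)-uu^\top\rangle\ge0.
$$

By compactness, this extends to all $M\succeq0$. The minimax theorem, over positive semidefinite $M$ and $U$ of trace one with $U$ supported on $\mathcal K$, gives the claim.

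Write $U=\sum_j\mu_ju_ju_j^\top$ with $\mu_j>0$ and $u_j\in\mathcal K$. Let $t_j^\pm>0$ be the largest numbers for which $y\pm t_j^\pm u_j$ stays in the box. Choose $j$ with probability proportional to $\mu_j/(t_j^+t_j^-)$. Then move to one of the two endpoints, with probabilities that make the mean increment zero.

Given $j$, the increment has second moment $t_j^+t_j^-u_ju_j^\top$. Its overall covariance is therefore a multiple of $U$. Each move fixes another coordinate, so the process ends after finitely many moves. Summing the covariances of the martingale increments gives $\mathrm{Cov}(y)\preceq2\,\mathrm{diag}(\mathrm{Cov}(y))$. Finally, $\mathrm{Var}(y_i)\le x_i(a_i-x_i)$. ∎

**Parameters.** Put $m'=\max\{m,16\}$ and $q=\lfloor m/16\rfloor$. Let $P$ be the least power of two that is at least $1+80\hat{\mathcal B}/m$, and set $a=4/(m'P)$. Replace examples by several copies if necessary, so that $x_i\le a$ for all $i$.

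For $\ell\ge0$, define

$$
k_\ell=q+\#\{j>q:\hat\lambda_j>4^\ell\epsilon^2\},\qquad E_\ell=\sum_{j>k_\ell}\hat\lambda_j .
$$

Summing a geometric series for each eigenvalue gives

$$
k_0-q\le\hat{\mathcal B},\quad \sum_\ell2^\ell(k_\ell-q)\le2\hat{\mathcal B},\quad E_0\le\epsilon^2\hat{\mathcal B},\quad \sum_\ell2^{-\ell}E_\ell\le2\epsilon^2\hat{\mathcal B}. \tag{7}
$$

**Construction.** We build a binary tree with $P$ leaves. Coordinates of $\Gamma$ refer to the ordered eigenbasis of the $x$-weighted covariance.

The root $y^\circ$ comes from applying Lemma A.3 to $x$ with all upper bounds equal to $a$. The constraints preserve the mass, the sum $\sum_ix_i\tau_i$, and the first $k_0$ coordinates of $\Gamma$.

To split a node $z$ at depth $\ell$, apply Lemma A.3 to $z/2$ in the box $\prod_{i:z_i>0}[0,z_i]$. The constraints preserve the mass, the sum $\sum_iy_i/z_i$, and the first $k_\ell$ coordinates of $\Gamma$. The children are the output $y$ and its complement $z-y$.

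A node at depth $\ell$ then has mass $2^{-\ell}$, expectation $2^{-\ell}x$, and entries at most $a$.

**Support sizes.** The root has at most $1/a+2k_0+3$ nonzero entries. If $z$ has $n$ nonzero entries, the constraint $\sum_iy_i/z_i=n/2$ leaves each child with at most $n/2+2k_\ell+3$. By (7), the support of a leaf has size at most

$$
\frac{1/a+2k_0+3}{P}+\frac2P\sum_{\ell<\log_2P}2^\ell(2k_\ell+3)\le\frac{m'}4+4q+6+\frac{10\hat{\mathcal B}}P\le m'.
$$

**Partial sums.** We have $\Gamma(x)=0$, and each rounding leaves the constrained coordinates unchanged. The covariance bound therefore gives $\mathbb E\|\Gamma(y^\circ)\|^2\le2aE_0$.

At depth $\ell$, the split vector $\delta=y-z/2$ has conditional mean zero and conditional covariance at most $\frac a2\mathrm{diag}(z)$. Since $\mathbb Ez=2^{-\ell}x$, it follows that $\mathbb E\|\Gamma(\delta)\|^2\le\frac a22^{-\ell}E_\ell$.

The sum of the first $t$ leaves equals $(t/P)y^\circ+\sum_\ell c_\ell\delta_\ell$. Here the $\delta_\ell$ are the split vectors along one fixed root-to-leaf path, and the $c_\ell\in[0,1]$ are deterministic. Indeed, a split cancels whenever all or none of its leaves are included. The remaining terms are martingale increments. By (7), the image of this sum under $\Gamma$ has mean squared norm at most

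$$
2aE_0+\frac a2\sum_\ell2^{-\ell}E_\ell\le3a\epsilon^2\hat{\mathcal B}\le\epsilon^2 .
$$

If $m\ge16$, output the leaves in order. This gives $\mathbb EZ\le2\epsilon$.

If $m<16$, output each leaf one entry at a time, padding with zero vectors to $16$ steps. A partial leaf $z$ adds at most $\sum_iz_i\|\tilde g_i-\bar g\|$ to the norm of a partial sum. Since $q=0$, (5) bounds the expectation of this quantity by

$$
P^{-1}\Big(\sum_j\hat\lambda_j\Big)^{1/2}\le\frac{\epsilon(1+\hat{\mathcal B})}{P}\le\epsilon.
$$

Every leaf has mass $1/P$, so $\mathbb EZ\le3\epsilon$. In both cases $K\le16P$ and $X_K=y^\circ$. ∎

### A.4 Proof of Theorem 4.3

We may assume $\nu^2\le2L\Delta$, since otherwise $w_0$ is already $\nu$-stationary. Then $T=O(L\Delta/\nu^2)$ and $h=O(\Lambda)$.

**Movement in one round.** We show by induction that $\|w^{l+1}-w^l\|\le\epsilon/L$. In round $l$, layer $k$ is at most $T_k-1\le2^k/h$ rounds old. The induction hypothesis gives

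$$
L\|w^l-w^{(k)}\|\le\frac{2^k\epsilon}h,\qquad L\sum_k\pi_k\|w^l-w^{(k)}\|\le\epsilon,\qquad\sum_ix_i\tau_i\le2\epsilon. \tag{8}
$$

Let $w_{l,s}$ be the iterate after $s$ updates of this round, and put $\bar\delta=\sum_{s<K}|x^s|\,\|w_{l,s}-w^l\|$. By (A1),

$$
\|\nabla\mathcal L_i(w_{l,s})-\tilde g_i\|\le L\|w_{l,s}-w^l\|+\tau_i.
$$

Lemma 4.2 preserves $\sum_ix_i\tau_i$, and all weights are nonnegative. Hence, for every $s\le K$,

$$
w_{l,s}-w^l=-\theta\big(|X_s|\bar g+\Gamma(X_s)+e_s\big),\qquad\|e_s\|\le2\epsilon+L\bar\delta. \tag{9}
$$

The choice of $\theta$ gives $\theta L\le1/4$ and $\theta(\|\bar g\|+Z+2\epsilon)\le\epsilon/(2L)$. Averaging the norms in (9) with weights $|x^s|$ yields $\bar\delta\le\epsilon/(2L)+\bar\delta/4$. Thus $L\bar\delta\le2\epsilon/3$. Taking $s=K$ in (9) gives $\|w^{l+1}-w^l\|\le2\epsilon/(3L)$, which completes the induction.

It also shows that

$$
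w^{l+1}-w^l=-\theta\big(\nabla\mathcal L(w^l)+\xi_l\big),\qquad\|\xi_l\|\le Y_l:=\|\bar g-\nabla\mathcal L(w^l)\|+Z+3\epsilon .
$$

**Error of the direction.** The error of $v^l$ is the error at the last restart plus fewer than $b$ martingale increments. Each increment has second moment at most $\epsilon^2/b$, by (A1) and the movement bound. Hence

$$
\mathbb E\|v^l-\nabla\mathcal L(w^l)\|^2\le\sigma^2/b^2+\epsilon^2\le2\epsilon^2.
$$

Step 3, Lemma 4.1 and (8) give

$$
\|\bar g-\nabla\mathcal L(w^l)\|\le2(2\epsilon+W)+2\|v^l-\nabla\mathcal L(w^l)\|.
$$

Together with Lemma 4.2, this implies $\mathbb EY_l\le69\epsilon$.

**Descent.** Put $G_l=\|\nabla\mathcal L(w^l)\|$. If $G_l\ge2Y_l$, then $\|\bar g\|+Z+\epsilon\le3G_l/2$, so $\theta\ge\epsilon/(6LG_l)$. In this case

$$
\langle\nabla\mathcal L(w^l),w^{l+1}-w^l\rangle\le-\theta G_l^2/2\le-\frac{\epsilon G_l}{12L}.
$$

If $G_l<2Y_l$, the same inner product is at most $\epsilon G_l/L\le-\epsilon G_l/(12L)+3\epsilon Y_l/L$. In both cases, smoothness gives

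$$
\mathcal L(w^{l+1})-\mathcal L(w^l)\le-\frac{\epsilon G_l}{12L}+\frac{3\epsilon Y_l}L+\frac{\epsilon^2}{2L}.
$$

Summing over rounds, we obtain

$$
\frac1T\sum_{l<T}\mathbb EG_l\le\frac{12L\Delta}{\epsilon T}+36\cdot69\epsilon+6\epsilon\le2600\epsilon.
$$

Take $\epsilon=\nu/20800$. By Markov's inequality, some $w^l$ is $\nu$-stationary with probability at least $7/8$.

**Number of updates.** Put $q=\lfloor m/(32h)\rfloor$, and use Lemma A.1 with $f(s)=\psi(s/\epsilon^2)$. Replacing $\nu$ by $\epsilon$ changes $\mathcal B$ by at most a constant factor.

Let $\hat\Sigma_k$ be the empirical second-moment matrix of $\tilde g_i-\nabla\mathcal L(w^{(k)})$ over $V_k$. Put $d_k=\nabla\mathcal L(w^{(k)})-\nabla\mathcal L(w^l)$. A covariance matrix is bounded by the second-moment matrix about any point. Since $x_i\le4/R_k$ on $V_k$, the $x$-weighted covariance is at most

$$
8\sum_{k=1}^h\hat\Sigma_k+M,\qquad M=4\sum_k\pi_kd_kd_k^\top.
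$$

The matrix $M$ has rank at most $h$. By (8), its trace is at most $8\cdot2^h\epsilon^2\le C(\epsilon^2+\sigma^2)$. Conditional Jensen's inequality and Lemma A.1 give $\mathbb E\Psi_q(8\hat\Sigma_k)\le C\mathcal B(q)$.

If $q\ge1$, then $hq+h\le m/16$ and $\Psi_h(M)=0$. If $q=0$, then (5) gives $\Psi_0(M)\le h\sqrt{\mathrm{tr}M}/\epsilon\le Ch(1+\mathcal B(0))$. In either case, subadditivity yields $\mathbb E\hat{\mathcal B}\le Ch(1+\mathcal B(q))$. Each round therefore makes at most $Ch(1+\mathcal B(q)/m)$ updates in expectation.

**Number of gradient evaluations.** Step 2 uses at most $b^2+3bT$ evaluations. For step 1, we use the two lower bounds on $\epsilon_k$. Since $\log(1+s)\le\psi(s)$, they give

$$
D_k\le1+qh+C\mathcal B(q)\le C(m+\mathcal B(q)),\qquad 2^kD_k\le2^h+h^2\sigma^2/\epsilon^2 .
$$

The total cost of step 1 is therefore at most

$$
\sum_kR_k\Big(1+\frac T{T_k}\Big)\le Ch^3\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)+CTh^2\big(m+\mathcal B(q)\big).
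$$

The first term on the right is $O(1+h^3\sigma^2/\epsilon^2)$, because $h\le2$ when $\sigma\le\epsilon$.

Divide the evaluation counts by $r\ge m$, add one iteration per round for rounding, and add the updates. The expected number of iterations is bounded by (3). The actual number exceeds eight times its expectation with probability at most $1/8$. A union bound finishes the proof. ∎

### A.5 Proof of Theorem 4.4

We give two constructions and take the one with the larger bound. Both have a scalar coordinate $x$ and a vector coordinate $y$, and both start at the origin. The method must move $x$ through $n$ gates before it can reach a stationary point.

**Scaling.** Suppose the losses $F_i$ are $L_0$-smooth, their mean has initial gap at most $Cn$, and they satisfy (A2) with profile $(\lambda_j/\nu^2)$. Set

$$
\mathcal L_i(w)=\frac{L_0\nu^2}LF_i\Big(\frac{L}{L_0\nu}w\Big),\qquad n=\Big\lfloor\frac{L\Delta}{CL_0\nu^2}\Big\rfloor. \tag{10}
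$$

These losses satisfy (A1) and (A2). In the coordinates of $F$, the target accuracy is $1$ and step sizes are at most $2/L_0$. Both constructions have $L_0\le C(1+\sigma/\nu)$, so the hypothesis on $L\Delta$ ensures $n\ge1$.

**Flattening the profile.** For an integer $k$ with $\lambda_{k+1}>0$, put $\tilde\lambda_j=\min\{\lambda_j,\lambda_k\}/\nu^2$. Keep a finite initial segment of positive terms, longer than $k$. Choose it to retain at least half of both $\sum_{j>k}\tilde\lambda_j$ and $\sum_{j>k}\psi(\tilde\lambda_j)$. We call this *flattening at $k$*. The vector $y$ has one coordinate for each retained term.

**Gates.** Fix a smooth function $\beta\ge0$ supported in $[-3,3]$, with $\beta'=4$ on $[-1,1]$. Gate $e\in\{1,\dots,n\}$ is the interval $[e\ell-1,e\ell+1]$, where $\ell\ge8$ is an absolute constant. Let $f(0)=0$ and $f'(x)=-2$ for $x\le(n+1)\ell$. Let $f'$ rise linearly to zero over the next unit interval and stay zero afterwards.

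#### Case 1. The cost of small mini-batches

Let $\phi$ be smooth and nondecreasing, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Define

$$
F(x,y)=f(x)+\sum_{e=1}^n\beta(x-e\ell)\,\phi(\|y\|)+3\sqrt{1+\|y\|^2}.
$$

The initial gap is at most $Cn$. The gradient has an absolute Lipschitz constant, and $\|\nabla F\|\le C_1$ for an absolute constant $C_1\ge10$. Choose an absolute smoothness bound $L_0\ge8C_1$.

There is no $1$-stationary point with $x\le(n+1)\ell$. If $\|y\|\le1/2$, then $\partial_xF=-2$. Otherwise, the radial derivative in $y$ is at least $3/\sqrt5>1$.

The examples below differ only in their $y$-gradients. Each update thus changes $x$ by at most $1/4$, and each gate takes at least one update. This proves the first term of (4). If $\mathcal B(4m)=0$, take all examples equal to $F$, and there is nothing more to show.

**The examples.** Flatten at $4m$ and set

$$
D=\sum_j\psi(\tilde\lambda_j),\qquad p_j=\frac{\psi(\tilde\lambda_j)}D,\qquad a_j=\sqrt{\tilde\lambda_j/p_j},\qquad b_j=p_ja_j.
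$$

The first $4m$ terms are equal, $\psi(s)\le s$, and $\psi(s)^2\le s$. Hence

$$
D\ge\mathcal B(4m)/2,\qquad p_j\le\frac1{4m},\qquad a_j^2\ge D,\qquad a_j^3/b_j\ge D^2. \tag{11}
$$

An example has type $j$ with probability $p_j$. Its loss is $F_j=F-a_jy_j+\langle b,y\rangle$. The mean loss is $F$, and the gradient covariance in $y$ is $\mathrm{diag}(\tilde\lambda)-bb^\top$. So (A2) holds.

We show that each gate takes $cD/m$ updates. We may assume $D\ge64C_1^2m$, since otherwise one update per gate already gives this bound.

**Crossing a gate.** Let $t_2$ be the first time with $x_t\ge e\ell+1$. Let $t_1-1$ be the last earlier time with $x_t<e\ell-1$. During $[t_1,t_2)$, the coordinate $x$ lies in the gate and gains at least $7/4$ in total.

Call a time in this window *inner* if $\|y_t\|\le1$. An inner step increases $x$ by at most $2\eta_t$. Every other step decreases it by $2\eta_t$.

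Let $s_0<\dots<s_J$ be the inner times. Put $G=\sum_{i<J}\eta_{s_i}$, and let $O$ be the sum of the other step sizes in $[s_0,s_J)$. Since $\eta_t\le1/40$, we have $G-O\ge7/8-1/40$. Therefore

$$
G\ge1/2,\qquad G+O\le2G. \tag{12}
$$

**A potential.** Define

$$
\Phi(y)=\sum_j\Phi_j(y_j),\qquad\Phi_j(s)=\int_0^s\min\{t^2/b_j,|t|\}\,dt .
$$

Each $\Phi_j$ is increasing, and $|\Phi|\le1/2$ on the unit ball.

Consider one block $[s_i,s_{i+1})$. Let $\tau$ be its total step size, and let $S$ be the set of types used at time $s_i$. The change $\delta=y_{s_{i+1}}-y_{s_i}$ has coordinates

$$
\delta_j=a_j\Gamma_j-b_j\tau+U_j,\qquad\Gamma_j\ge0,\qquad\sum_{j\in S}\Gamma_j\ge\eta_{s_i},\qquad\|U\|\le C_1\tau.
$$

Here $\Gamma_j$ is the total of step size times weight on type $j$, and $U$ collects the contributions of $\nabla_yF$.

*Decreasing coordinates.* Let $M_j$ be the larger absolute value of coordinate $j$ at the two ends of the block. Then $\sum_jM_j^2\le2$. If $\delta_j<0$, then $|\delta_j|\le b_j\tau+|U_j|$, so $\Phi_j$ loses at most $M_j^2\tau+M_j|U_j|$. The total loss is at most $(2+\sqrt2C_1)\tau\le2C_1\tau$.

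*Increasing coordinates.* If $\delta_j\ge0$, at least half of the traversed interval is at distance at least $\delta_j/4$ from zero. Put $z_j=D\delta_j/a_j$. By (11), for any $\vartheta\ge1$, the gain in $\Phi_j$ is at least

$$
\frac1{32}\min\{\delta_j^3/b_j,\delta_j^2\}\ge\frac{\min\{z_j^3,z_j^2\}}{32D}\ge\frac{\vartheta z_j-\vartheta^2}{32D}.
$$

The last expression is negative when $\delta_j<0$. Its sum over all $j\in S$ is therefore a lower bound on the total gain. Moreover,

$$
\sum_{j\in S}\frac{\delta_j}{a_j}\ge\eta_{s_i}-\frac\tau4-C_1\tau\sqrt{m/D}\ge\eta_{s_i}-\frac{3\tau}8 .
$$

Summing over the $J$ blocks and using (12) gives

$$
1\ge\Phi(y_{s_J})-\Phi(y_{s_0})\ge\frac{\vartheta G}{128}-\frac{\vartheta^2mJ}{32D}-4C_1G.
$$

Take $\vartheta=512(C_1+1)$. Then $\vartheta^2mJ/(32D)\ge4G-1\ge1$, so $J\ge cD/m$. The windows of different gates are disjoint. With (10), this proves the third term of (4) for every trajectory.

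#### Case 2. The cost of information

We may assume that $\sigma_\star/\nu$ exceeds a large absolute constant. Otherwise the second term of (4) is covered by the first. Flatten at $k=\lceil512\Lambda\rceil$, and put

$$
\tilde\sigma^2=\sum_j\tilde\lambda_j\ge\frac{\sigma_\star^2}{2\nu^2},\qquad p_j=\frac{\tilde\lambda_j}{\tilde\sigma^2}\le\frac1k.
$$

For each gate, independently draw a unit vector $u_e$ whose coordinates are $\pm\sqrt{p_j}$ with independent uniform signs.

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/8]$ and to $0$ on $[1/4,\infty)$. Put $A=\max\{10,\|\beta\|_\infty\|\chi'\|_\infty\}$. Choose $\ell$ large enough that there is a smooth $\kappa:\mathbb R\to[0,1]$, supported in $(-\ell/2,\ell/2)$, with $\kappa=1$ on $[-3,3]$ and $|\kappa'|\le1/(2A)$.

With $\rho(y)=y/\sqrt{1+\|y\|^2}$, define

$$
F(x,y)=f(x)+2A\sqrt{1+\|y\|^2}+\sum_{e=1}^n\Big[\beta(x-e\ell)\,\chi(\langle u_e,\rho(y)\rangle)-A\,\kappa(x-e\ell)\,\langle u_e,\rho(y)\rangle\Big].
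$$

The initial gap is at most $Cn$.

**No early stationary point.** Let $x\le(n+1)\ell$. We have $\partial_xF\le-3/2$ unless some $e$ satisfies both $|x-e\ell|\le3$ and $\alpha:=\langle u_e,\rho\rangle<1/4$. In that case,

$$
\nabla_yF=2A\rho-A'\sqrt{1-\|\rho\|^2}\,(I-\rho\rho^\top)u_e\qquad\text{for some }A'\in[A,2A].
$$

If $\|\rho\|\le1/2$, then $-\langle u_e,\nabla_yF\rangle\ge A(3/4)^{3/2}-A/2>1$. If $\|\rho\|>1/2$, then $\langle\rho,\nabla_yF\rangle\ge A/2-(A/2)(3/4)^{3/2}>1$. Since $\|u_e\|=1$ and $\|\rho\|<1$, the gradient norm exceeds $1$ in every case.

**The examples.** Put $s=\tilde\sigma/(2A)$. By our assumption, we may take $s^2\ge2^{15}$. An example carries vectors $z_1,\dots,z_n$ whose coordinates are independent given the $u_e$. Coordinate $j$ of $z_e$ equals $su_{e,j}$ with probability $(1+1/s)/2$, and equals $-su_{e,j}$ otherwise. Thus $\mathbb E[z_e\mid u_e]=u_e$ and $\|z_e\|=s$.

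The loss of the example is obtained from $F$ by replacing $u_e$ with $z_e$ in the term containing $\kappa$ only. Its gradient and its smoothness constant are at most $Cs$. Take $L_0=Cs$ large enough that every update changes $x$ by at most $1/4$.

At any point, the gradient noise has the form $J^\top(z_e-u_e)$ for at most one $e$, with $\|J\|\le2A$. The $j$-th eigenvalue of its covariance is at most $4A^2s^2p_j=\tilde\lambda_j$. Hence (A2) holds.

**Crossing requires finding $u_e$.** Count every gradient evaluation as a query, including those made in updates. There are at most $2r$ queries per iteration. A query *belongs to gate $e$* if $|x-e\ell|<\ell/2$. It is a *hit* if, in addition, $\langle u_e,\rho(y)\rangle>1/8$.

Inside gate $e$, every example has $x$-derivative $2$ at every point that is not a hit. An update from such a point cannot increase $x$, and no update can jump over the gate. Crossing each gate therefore requires a hit.

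**Hits require many queries.** Put $n_0=\lfloor s^2/2^{14}\rfloor$. Fix a gate $e$ and write $u=u_e$. Condition on the method's randomness and on all variables of the other gates.

Reveal the $z_e$-vectors of examples in the order in which those examples are first queried at this gate. Call them $Z_1,Z_2,\dots$. They are independent given $u$.

Consider a modified run in which $\chi$ is replaced by $1$ at this gate. Its first $n_0$ query points at the gate are functions of $Z_1,\dots,Z_{n_0}$. The true and modified runs have the same query points up to and including the first hit.

Given $Z_1,\dots,Z_{n_0}$, the coordinates of $u$ remain independent. Their means are

$$
\bar u_j=\sqrt{p_j}\,\tanh\big(S_j\operatorname{artanh}(1/s)\big),
$$

where $S_j$ is the sum of the $n_0$ observed signs in coordinate $j$. We have $\operatorname{artanh}(1/s)\le2/s$ and $\mathbb ES_j^2\le n_0+n_0^2/s^2\le2n_0$. Hence $\mathbb E\|\bar u\|^2\le8n_0/s^2$, and Markov's inequality gives $\Pr(\|\bar u\|>1/16)\le1/8$.

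For each of these query points, Hoeffding's inequality and $p_j\le1/k$ give

$$
\Pr\big(\langle u-\bar u,\rho(y)\rangle>1/16\ \big|\ Z_1,\dots,Z_{n_0}\big)\le\exp(-k/512)\le\frac{\nu^2}{\sigma^2}\le\frac1{8n_0}.
$$

A hit among the first $n_0$ queries at this gate therefore has probability at most $1/4$.

By Markov's inequality, with probability at least $1/2$, at least half of the gates have no such early hit. On this event, reaching a stationary point takes at least

$$
\frac{nn_0}{4r}\ge c\,\frac{L\Delta}{s\nu^2}\cdot\frac{s^2}r\ge c\,\frac{L\Delta}{\nu^2}\cdot\frac{\sigma_\star}{r\nu}
$$

iterations. Averaging over $u_1,\dots,u_n$ gives one fixed problem with the same probability bound. This proves the second term of (4). ∎
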